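\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title[Dimension dependence for $L^2$-stability]{Optimal dimension dependence for $L^2$-stability under the super-Brascamp-Lieb inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\"or\"oczky, Qiu and Roberto showed that a super-Brascamp-Lieb inequality implies $L^2$-stability for the variance Brascamp-Lieb inequality, with a constant depending on the dimension $n$. We prove that this dependence cannot be removed, even under the entropic Brascamp-Lieb inequality with any fixed constant above the Gaussian value $2$. For $0<\eps\le 1/4$ and large $n$, we give an explicit uniformly convex potential on $\R^n$ with stability constant at least $\eps^3n/2$, whose measure is a $\sqrt{1+3\eps}$-Lipschitz image, in the Hessian metric, of the Gaussian measure on $\R^{n+1}$. A recent theorem of Liu, Lu, Sun and Yang yields an upper bound of the same order in $n$.
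\end{abstract}

\maketitle

\section{Introduction and main results}

Let $d\mu_V\propto e^{-V}dx$ be a log-concave probability measure on $\R^n$, and write $u'$ and $u''$ for the gradient and Hessian of a function $u$. The variance Brascamp-Lieb inequality \cite{BL76} says that the deficit
\[
D(f)=\cE(f)-\Var_{\mu_V}(f),\qquad \cE(f)=\int\inner{(V'')^{-1}f',f'}\,d\mu_V,
\]
is nonnegative. It vanishes on the constants and on $f_\theta=\inner{\theta,V'}$, $\theta\in\R^n$. We are concerned with the \emph{stability constant} $S(V)$, the least number in $[0,\infty]$ such that
\[
\inf_{\theta\in\R^n}\Var_{\mu_V}(f-f_\theta)\le S(V)\,D(f)\qquad\text{for all }f.
\]
It equals $1$ for Gaussian measures.

Throughout, a \emph{potential} is a convex $V\in C^2(\R^n)$ such that $V''>0$ almost everywhere, $e^{-V}$ is integrable and $V'\in L^2(\mu_V)$. Test functions are $C^1$, square integrable and of finite energy $\cE$. Integration by parts then gives $\int V''d\mu_V=\int V'\otimes V'd\mu_V$ and, as in \cite[Lemma~1]{BQR26},
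\begin{equation}\label{eq:inv}
D(f-f_\theta-c)=D(f),\qquad \theta\in\R^n,\ c\in\R.
\end{equation}

We begin with what is known. Cordero-Erausquin \cite{CE17} bounded $S(V)$ in terms of $\sup\|V''\|$ and the Poincar\'e constant of $\mu_V$. Machado and Ramos \cite{MR25} proved an $L^1$-stability estimate whose constant $C_1(n)$ depends only on $n$. In a revised version they showed that no $L^p$ estimate with $p>1$ is uniform in $V$. B\"or\"oczky, Qiu and Roberto \cite{BQR26} introduced the \emph{super-Brascamp-Lieb inequality}
\begin{equation}\label{eq:sbl}
\Var_{\mu_V}(g)\le\delta\,\cE(g)+C_0\Big(\int|g|\,d\mu_V\Big)^2,
\end{equation}
where $\delta\in(0,1)$ and $C_0>0$, and proved that it implies
\begin{equation}\label{eq:bqr}
S(V)\le\frac{\delta+C_0\,C_1(n)^2}{1-\delta}.
\end{equation}
One source of \eqref{eq:sbl} is the \emph{entropic Brascamp-Lieb inequality} of Bobkov and Ledoux \cite{BL00},
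\begin{equation}\label{eq:ent}
\Ent_{\mu_V}(g^2)\le K\,\cE(g).
\end{equation}
Here necessarily $K\ge2$, and Gaussian measures have $K=2$.

The dimension enters \eqref{eq:bqr} only through the $L^1$ estimate, so it could be an artefact of the proof. Indeed, neither $K$ nor $S(V)$ grows when one multiplies the number of identical factors in a product measure. Large stability constants are known to occur, for instance for $p$-homogeneous potentials with $p$ large \cite{CKLR24,KU26} and, in the analogous problem for convex bodies, for the cube \cite{KM22}. The question is whether they can occur when \eqref{eq:sbl} or \eqref{eq:ent} holds with constants independent of $n$. We know of no earlier lower bound under such a hypothesis.

Our main result is an example. For $0<\eps\le1/4$ let
\begin{equation}\label{eq:V}
V_{n,\eps}(x)=\frac{|x|^2}{2}+\frac1\eps\log\cosh\Big(\frac{\eps^2}{2}\big(|x|^2-n+2\big)\Big).
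\end{equation}
Theorem \ref{thm:main} shows that for large $n$ we have
\[
S(V_{n,\eps})\ge\eps^3n/2,
\]
although the measure is the image of the standard Gaussian measure $\gamma_{n+1}$ under a map that is $\sqrt{1+3\eps}$-Lipschitz for the Hessian metric $V_{n,\eps}''$. Thus $V_{n,\eps}$ inherits the Gaussian logarithmic Sobolev, super-Poincar\'e and additive $\varphi$-Sobolev inequalities, in Brascamp-Lieb form, at the cost of a factor $1+3\eps$. The extra Gaussian variable accounts for a near-extremiser that does not come from a translation. It is needed: images of $\gamma_n$ with squared Lipschitz constant $\Lambda<2$ satisfy $S(V)\le\Lambda/(2-\Lambda)$, and the threshold $2$ is sharp.

Let $S_n(\delta,C_0)$ and $S_n^{\Ent}(K)$ be the suprema of $S(V)$ over potentials on $\R^n$ satisfying \eqref{eq:sbl} and \eqref{eq:ent} respectively. We prove the following.
\begin{itemize}
\item For every $K>2$ and $n\ge1$ we have $c(K)\,n\le S_n^{\Ent}(K)\le e^{K+1}(n+1)$, with $c(K)>0$. Also $S_n(\delta,C_0)\le\frac{\delta+(n+1)C_0}{1-\delta}$. See Theorem \ref{thm:order}.
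\item Asking for better constants in \eqref{eq:sbl} does not help. If \eqref{eq:sbl} has examples in infinitely many dimensions, then $S_n(\delta',C_0+1)\ge(\delta'-\delta)^3n/128$ for every $\delta'\in(\delta,1)$ and all large $n$. See Theorem \ref{thm:nogo}.
\item For fixed $C_0$ and $\delta$ close enough to $1$, $S_n(\delta,C_0)$ has order $n/(1-\delta)$, uniformly in $n$ and $\delta$. For $n=1$ and $\delta=8/9$ it has order $C_0$ as $C_0\to\infty$. See Theorem \ref{thm:power}.
\end{itemize}
The upper bounds in these three items come from linearising a theorem in the recent preprint \cite{LLSY26} on Dar's conjecture. The lower bounds do not depend on that preprint.

Section \ref{sec:example} treats the example \eqref{eq:V}. Section \ref{sec:sbl} contains the three items above, together with a correction to \cite[Proposition~5]{BQR26}.

\section{An almost Gaussian potential with stability constant of order $n$}\label{sec:example}

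We call a locally Lipschitz map $T:\R^k\to\R^n$ a \emph{Gaussian parametrisation of $V$ with constant $\Lambda$} if it pushes $\gamma_k$ forward to $\mu_V$ and $(T')^{\top}V''(T)\,T'\le\Lambda\Id$ almost everywhere. In that case, for every test function $g$, the function $g\circ T$ has the same law as $g$ and
\begin{equation}\label{eq:transfer}
\int|(g\circ T)'|^2\,d\gamma_k\le\Lambda\,\cE(g).
\end{equation}
In particular, the Gaussian logarithmic Sobolev inequality gives \eqref{eq:ent} with $K=2\Lambda$.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1/4$ and $V=V_{n,\eps}$. Then $V''\ge(1-\eps)\Id$ and $|V'(x)-x|\le\eps|x|$. Moreover, for $n\ge n_0(\eps)$:
\begin{itemize}
\item[(i)] $S(V)\ge\eps^3n/2$;
\item[(ii)] $V$ has a Gaussian parametrisation by $\R^{n+1}$ with constant $1+3\eps$;
\item[(iii)] $V$ has a Gaussian parametrisation by $\R^n$ with constant $2+6\eps$.
\end{itemize}
\end{theorem}

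We first identify the near-extremiser. The identity for its deficit is a form of the varentropy bound $\Var_{\mu_V}(V)\le n$, for which see \cite{FMW16}.

\begin{lemma}\label{lem:dil}
Let $V$ be an even potential whose Hessian has polynomial growth, and let $\phi=\inner{x,V'}-V$. Then $\cE(\phi)=\int\inner{V''x,x}d\mu_V$ and $D(\phi)=n-\Var_{\mu_V}(V)$. Moreover $\cE(\phi)\le(S(V)+1)D(\phi)$ if $S(V)<\infty$.
\end{lemma}

\begin{proof}
We have $\phi'=V''x$, which gives the formula for $\cE(\phi)$. Integration by parts gives $\int\inner{x,V'}d\mu_V=n$ and $\int\inner{x,u'}d\mu_V=\Cov(u,\inner{x,V'})$ for $u=\phi$ and $u=V$. The first choice yields $\cE(\phi)=\Cov(\phi,\phi+V)$. The second then yields
\[
D(\phi)=\Cov(\phi,V)=\Cov(\inner{x,V'},V)-\Var(V)=n-\Var(V).
\]
Since $\phi$ is even and each $f_\theta$ is odd, $\Var(\phi)\le S(V)D(\phi)$.
\end{proof}

Let $\Phi$ be the standard normal distribution function and $I=\Phi'\circ\Phi^{-1}$. The function $I$ is concave, symmetric about $1/2$, and zero at $0$ and $1$. Hence
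\begin{equation}\label{eq:I}
y\le\kappa y_0\ \text{ and }\ 1-y\le\kappa(1-y_0)\quad\Longrightarrow\quad I(y)\le\kappa I(y_0).
\end{equation}
We use Caffarelli's contraction theorem \cite{Caf00}: if $W-\kappa|x|^2/2$ is convex, with the value $+\infty$ allowed, then the Brenier map from $\gamma_k$ to $\mu_W$ is $\kappa^{-1/2}$-Lipschitz. For $k=1$ this says that the density of $\mu_W$ is at least $\sqrt\kappa$ times $I$ of its distribution function.

Until the end of the proof of Theorem \ref{thm:main}, $V=V_{n,\eps}$, the constants $c,C>0$ depend only on $\eps$, and $o(1)$ is uniform as $n\to\infty$. Put
\[
N=1/\eps,\qquad r=|x|,\qquad z=\tfrac{\eps^2}{2}(r^2-n+2).
\]
Differentiating \eqref{eq:V} gives
\begin{equation}\label{eq:hess}
V'=(1+\eps\tanh z)\,x,\qquad V''=(1+\eps\tanh z)\Id+\eps^3\sech^2z\;x\otimes x,
\end{equation}
which proves the first assertions of the theorem. Write $m(r)=1+\eps\tanh z+\eps^3r^2\sech^2z$ for the radial eigenvalue of $V''$.

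Under $\mu_V$ the variable $z$ has density
\[
\rho(z)=c_n\sech^N(z)\,e^{-q(z)},\qquad q(z)=\tfrac{n-2}{2}\big(y-\log(1+y)\big),\qquad y=\frac{2z}{\eps^2(n-2)}>-1.
\]
The function $q$ is convex with minimum $q(0)=0$, and $q(z)\le Cz^2/n$ when $y\ge-1/2$. Therefore $c_n\to(\int\sech^N)^{-1}$, and
\begin{equation}\label{eq:rho}
\rho(z)\le Ce^{-N|z|}\ \text{ for all }z,\qquad \rho(z)\ge ce^{-N|z|}\ \text{ for }|z|\le2\log n.
\end{equation}

Call $\{|z|\le\log n\}=\{r_-\le r\le r_+\}$ the \emph{shell}. On the shell $r=\sqrt n+o(1)$. Off the shell $r^2\sech^2z\le C(n+|z|)e^{-2|z|}=o(1)$, so that
\begin{equation}\label{eq:off}
V''\le(1+\eps+o(1))\Id\quad\text{off the shell.}
\end{equation}
On the shell we use the Hessian arc length $\sigma(r)=\int_{r_-}^r\sqrt{m}\in[0,\ell]$. Let $H(\sigma(r))=\mu_V(|x|\le r)$ and $h=H'$.

\begin{lemma}\label{lem:shell}
For large $n$ we have $\ell\le C$, and both $H(0)$ and $1-H(\ell)$ lie in $[cn^{-N},Cn^{-N}]$. On $[0,\ell]$,
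\[
h\ge c\,n^{1/2-N}\qquad\text{and}\qquad I(H)\le\big((1-\eps)^{-1/2}+o(1)\big)\,h.
\]
\end{lemma}

\begin{proof}
The bounds on $H(0)$ and $1-H(\ell)$ follow from \eqref{eq:rho}. On the shell,
\begin{equation}\label{eq:ds}
\frac{\rho}{h}=\frac{d\sigma}{dz}=\frac{\sqrt m}{\eps^2r}\le\frac{C}{\sqrt n}+\sqrt N\sech z.
\end{equation}
Integrating in $z$ gives $\ell\le C$. Dividing by $\rho$ gives $1/h\le C(n^{N-1/2}+n^{N-1})$.

For the last claim, multiply \eqref{eq:ds} by $I(H)/\rho$ and consider the two terms on the right. We have $\min(H,1-H)\le Ce^{-N|z|}$ and $I(y)\le Cy^{1-\eps/4}$. So $I(H)/\rho\le Ce^{|z|/4}\le Cn^{1/4}$, and the first term is $o(1)$.

For the second term, set $\vartheta=\arctan(\sinh z)$, so that $dz/d\vartheta=\cosh z=1/\cos\vartheta$. The density of $\vartheta$ is
\[
\rho\cosh z=c_n\cos^{N-1}(\vartheta)\,e^{-q(z(\vartheta))}.
\]
Now $(-\log\cos)''\ge1$. Also
\[
\frac{d^2}{d\vartheta^2}\,q(z(\vartheta))=q''(z)\cosh^2z+q'(z)\sinh z\cosh z\ge0,
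\]
because $q'(z)$ has the sign of $z$. Caffarelli's theorem gives $\sqrt{N-1}\,I(H)\le\rho\cosh z$. Hence the second term is at most $\sqrt{N/(N-1)}=(1-\eps)^{-1/2}$.
\end{proof}

Let $X$ and $\chi$ be the distribution function and the density of $|\xi|$ under $\gamma_n$. Define $t_\pm$ by $X(t_-)=H(0)$ and $X(t_+)=H(\ell)$.

\begin{lemma}\label{lem:chi}
We have $t_\pm=\sqrt{n-1}\pm(1+o(1))\sqrt{N\log n}$. Within distance $\ell$ of $t_\pm$ we have $\chi\le n^{-N+o(1)}$, and on $[t_-,t_+]$ we have $\chi\le(\sqrt2+o(1))I(X)$.
\end{lemma}

\begin{proof}
Write $t=\sqrt{n-1}+y$. The quantity $\log\chi(t)-\log\chi(\sqrt{n-1})$ is always at most $-y^2/2$. It equals $-y^2+o(1)$ for $|y|\le n^{1/8}$. So $\chi(t)=(1+o(1))\pi^{-1/2}e^{-y^2}$ in that range, and the mass outside it is $O(e^{-n^{1/4}/2})$. Consequently, for $|y|\le\log n$,
\[
X(t)=(1+o(1))\Phi(\sqrt2y),\qquad 1-X(t)=(1+o(1))\Phi(-\sqrt2y).
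\]
The first two claims now follow from Lemma \ref{lem:shell}. The third follows from \eqref{eq:I} and $I(\Phi(\sqrt2y))=(2\pi)^{-1/2}e^{-y^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Item (i).} By \eqref{eq:hess} and Fatou's lemma,
\[
\liminf_{n\to\infty}\frac1{n^2}\int\inner{V''x,x}d\mu_V\ge\eps^3\,\frac{\int\sech^{N+2}}{\int\sech^N}=\eps^3\frac{N}{N+1}\ge\frac45\eps^3.
\]
Lemma \ref{lem:dil} gives $S(V)+1\ge n^{-1}\int\inner{V''x,x}d\mu_V$, and (i) follows.

\emph{Item (iii).} Define $Q$ by $\mu_V(|x|\le Q(t))=X(t)$. Then $T_0(\xi)=Q(|\xi|)\xi/|\xi|$ is the Brenier map from $\gamma_n$ to $\mu_V$, so it is $(1-\eps)^{-1/2}$-Lipschitz. By \eqref{eq:off},
\begin{equation}\label{eq:tail}
(T_0')^\top V''(T_0)\,T_0'\le\Big(\frac{1+\eps}{1-\eps}+o(1)\Big)\Id\qquad\text{when }|\xi|\notin[t_-,t_+].
\end{equation}

Next consider, for $|\xi|\in[t_-,t_+]$, any map $R\,\xi/|\xi|$ in which $R\in[r_-,r_+]$ depends only on $|\xi|$ and possibly on one further variable. Its differential sends $\xi^\perp$ to $\xi^\perp$ and the orthogonal directions to $\R\xi$. These two subspaces are orthogonal for $V''$. In the Hessian metric, the squared stretch on $\xi^\perp$ is
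\begin{equation}\label{eq:tan}
(1+\eps\tanh z)\,R^2/|\xi|^2\le1+\eps+o(1).
\end{equation}
In the orthogonal directions it is at most the squared length of the gradient of $\sigma(R)$.

For $R=Q(t)$, Lemmas \ref{lem:shell} and \ref{lem:chi} give
\[
\frac{d}{dt}\sigma(Q(t))=\frac{\chi}{h}\le\sqrt{\frac{2}{1-\eps}}+o(1).
\]
Since $2/(1-\eps)<2+6\eps$, this proves (iii).

\emph{Item (ii).} We keep $T_0$ off the shell. Inside the shell we let a new Gaussian variable $\zeta$ determine the radius, and clip it near $t_\pm$ to obtain a continuous map. The law of the radius before clipping is chosen so that the final law is exact.

For $\sigma\in[0,\ell]$ put
\[
a(\sigma)=X(t_-+\sigma),\qquad b(\sigma)=1-X(t_+-\ell+\sigma),\qquad F=\frac{H-a}{1-a-b}.
\]
By Lemmas \ref{lem:shell} and \ref{lem:chi}, for large $n$ we have $t_+-t_->\ell$, so $1-a-b>0$. The same lemmas give
\[
0\le a'\le\tau h,\qquad 0\le-b'\le\tau h,\qquad\text{with }\tau=n^{-1/2+o(1)}.
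\]
Thus $H-a$ increases from $0$, and $1-H-b$ decreases to $0$. It follows that $0\le F\le1$, $F(0)=0$ and $F(\ell)=1$. Differentiating $H=a+(1-a-b)F$ gives
\[
(1-a-b)F'=h-a'(1-F)+b'F\ge(1-\tau)h.
\]
On the other hand $(1-a-b)F\le H$ and $(1-a-b)(1-F)\le1-H$. So \eqref{eq:I} gives $(1-a-b)I(F)\le I(H)$. The function $\psi=F^{-1}\circ\Phi:\R\to[0,\ell]$ therefore satisfies
\begin{equation}\label{eq:psi}
\psi'=\frac{I(F)}{F'}\le\frac{I(H)}{(1-\tau)h}\le(1-\eps)^{-1/2}+o(1).
\end{equation}

For $(\xi,\zeta)\in\R^n\times\R$ and $t=|\xi|$, let $T(\xi,\zeta)=R(t,\zeta)\,\xi/|\xi|$. Here $R=Q(t)$ if $t\notin[t_-,t_+]$, and otherwise $R\in[r_-,r_+]$ is defined by
\[
\sigma(R)=\min\big\{t-t_-,\ \max\{\psi(\zeta),\ t-t_++\ell\}\big\}.
\]
The right side lies in $[0,\ell]$. It equals $0$ at $t=t_-$ and $\ell$ at $t=t_+$. Hence $T$ is continuous and locally Lipschitz.

Let $r\in[r_-,r_+)$ and $\sigma=\sigma(r)$. Then $R\le r$ exactly when either $t\le t_-+\sigma$, or $t\le t_+-\ell+\sigma$ and $\psi(\zeta)\le\sigma$. Under $\gamma_{n+1}$ this event has probability $a+(1-a-b)F=H$. For other values of $r$ we have $R\le r$ exactly when $Q(t)\le r$, up to a null set. So $R$ has the law of $|x|$ under $\mu_V$. It is independent of $\xi/|\xi|$, and hence $T$ pushes $\gamma_{n+1}$ forward to $\mu_V$.

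Finally, for $t\in[t_-,t_+]$ the gradient of $\sigma(R)$ has length at most $\max(1,\sup\psi')$. Combining \eqref{eq:tail}, \eqref{eq:tan} and \eqref{eq:psi}, the constant of $T$ is at most $\frac{1+\eps}{1-\eps}+o(1)$. This is below $1+3\eps$ for large $n$.
\end{proof}

The limiting constants $1$ and $2$ in Items (ii) and (iii) are the exact thresholds. The second part of the next proposition uses E.~Milman's spectral comparison argument for contractions \cite{Mil18}.

\begin{proposition}
Suppose that a potential $V$ on $\R^n$ has a Gaussian parametrisation $T$ by $\R^k$ with constant $\Lambda$. If $\Lambda\le1$, then $\mu_V$ is Gaussian. If $k=n$ and $\Lambda<2$, then $S(V)\le\Lambda/(2-\Lambda)$.
\end{proposition}

\begin{proof}
If $\Lambda\le1$, then by \eqref{eq:transfer} each $f_\theta\circ T$ is extremal in the Gaussian Poincar\'e inequality. It has mean zero, so it is linear. Thus the law of $V'$ under $\mu_V$ is a centred Gaussian. A finite convex function $V$ is determined by this law up to translation and an additive constant \cite{CK15}, so $V$ is quadratic.

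Now let $k=n$ and $\Lambda<2$, and let $g\ne0$ be orthogonal in $L^2(\mu_V)$ to the constants and to all $f_\theta$. By counting dimensions, some $u=c+f_\theta+ag\ne0$ has $u\circ T$ orthogonal to all affine functions. On such functions the Gaussian Poincar\'e constant is $1/2$. So \eqref{eq:transfer} and \eqref{eq:inv} give
\[
2\|u\|_2^2\le\Lambda\,\cE(u)=\Lambda\big(\|u\|_2^2+a^2D(g)\big).
\]
Hence $a\ne0$, and $\|u\|_2^2\ge a^2\|g\|_2^2$ gives the claim.
\end{proof}

\section{The super-Brascamp-Lieb inequality: optimality of the constants}\label{sec:sbl}

In this section we apply the example to \eqref{eq:sbl} and \eqref{eq:ent}, and then examine the dependence on $\delta$ and $C_0$. Norms $\|\cdot\|_p$ refer to $\mu_V$. We shall use the following consequence of Jensen's inequality:
\begin{equation}\label{eq:jensen}
\Ent_{\mu_V}(g^2)\ge\|g\|_2^2\log\big(\|g\|_2^2/\|g\|_1^2\big).
\end{equation}

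\subsection{The order in the dimension}

\begin{theorem}\label{thm:order}
Let $n\ge1$. For $K>2$ there is $c(K)>0$, independent of $n$, such that
\[
c(K)\,n\le S_n^{\Ent}(K)\le e^{K+1}(n+1).
\]
For $\delta\in(0,1)$ and $C_0>0$ we have $S_n(\delta,C_0)\le\frac{\delta+(n+1)C_0}{1-\delta}$.
\end{theorem}

For the upper bounds we need the following result of Liu, Lu, Sun and Yang \cite[Theorem~1.2]{LLSY26}. For a convex body $A\subset\R^d$ with the origin in its interior, set $\Psi(A)=\min_{\xi}\int_Ae^{\inner{\xi,w}}dw$. Then any two such bodies satisfy
\begin{equation}\label{eq:dar}
\Psi(A+A')^{1/d}\ge\Psi(A\cap A')^{1/d}+\Big(\frac{\Psi(A)\Psi(A')}{\Psi(A\cap A')}\Big)^{1/d}.
\end{equation}
The next lemma linearises \eqref{eq:dar} in the manner of \cite{BL00,MR25}. Its depth lies entirely in \eqref{eq:dar}.

\begin{lemma}\label{lem:L1}
Let $V$ be a potential, $f$ a test function and $\theta^*=\Cov_{\mu_V}(x,f)$. There is $c\in\R$ such that $\|f-f_{\theta^*}-c\|_1^2\le(n+1)D(f)$.
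\end{lemma}

\begin{proof}
It suffices to prove the statement with $\mu_V$ replaced by its normalised restriction to a closed ball $B$, assuming $f\in C^2$ and $V''>0$ on $B$. Indeed, one applies that case to $V+\eta|x|^2$ and to $C^1(B)$-approximations of $f$, uses $(V''+2\eta\Id)^{-1}\le(V'')^{-1}$, and lets $\eta\to0$ and then $B\uparrow\R^n$. The constants $c$ stay bounded, so one may pass to a convergent subsequence.

Normalise $\int_Be^{-V}=1$. For small $|s|$ the function $V_s=V+sf$ is uniformly convex on $B$. Put $Z_s=\int_Be^{-V_s}$, and equip $\R^{n+1}$ with the measure $d\nu=e^{-t}dx\,dt$. Let $(x_s,t_s)$ be the $\nu$-barycentre of the epigraph of $V_s$ over $B$. It is smooth in $s$, with $\dot x_0=-\theta^*$. Let $A_s$ be this epigraph translated by $-(x_s,t_s)$. Then $\nu(A_s)=e^{t_s}Z_s$, and the $\nu$-barycentre of $A_s$ is the origin.

By Jensen's inequality, $\inf_\xi\int_{A_s}e^{\inner{\xi,w}}dw=\nu(A_s)$. The Laplace transforms of the bodies $A_s\cap\{t\le L\}$ are continuous, coercive and increasing in $L$. Hence $\Psi(A_s\cap\{t\le L\})\to\nu(A_s)$ as $L\to\infty$. Apply \eqref{eq:dar} to the truncations of $A_s$ and $A_{-s}$, and use $\Psi\le\nu$ for their intersection and their average. With $G_s=\sqrt{\nu(A_s)\nu(A_{-s})}$ and $M_s=\nu(A_s\cap A_{-s})\le G_s$, we obtain
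\begin{equation}\label{eq:cosh}
\frac{1}{G_s}\,\nu\Big(\frac{A_s+A_{-s}}{2}\Big)\ge\cosh^{n+1}\Big(\frac{\log(G_s/M_s)}{n+1}\Big).
\end{equation}

We expand the left side first. Let $W_s(x)$ be the infimum of $\frac12V_s(x+v)+\frac12V_{-s}(x-v)$ over $v$ with $x\pm v\in B$. By uniform convexity only $|v|=O(s)$ matters, and Taylor's formula gives, uniformly on $B$,
\[
W_s\ge V-\tfrac{s^2}{2}\inner{(V'')^{-1}f',f'}-o(s^2).
\]
Since $\sqrt{Z_sZ_{-s}}=1+\frac{s^2}{2}\Var(f)+o(s^2)$, the left side of \eqref{eq:cosh} is at most
\[
(Z_sZ_{-s})^{-1/2}\int_Be^{-W_s}\le1+\tfrac{s^2}{2}D(f)+o(s^2).
\]

For the right side, $A_s$ is the epigraph of $U_s=V_s(\cdot+x_s)-t_s$, extended by $+\infty$ off $B-x_s$. In the interior of $B-x_0$, the derivative of $U_s$ at $s=0$ is $g(\cdot+x_0)$, where $g=f-f_{\theta^*}-\dot t_0$. Moreover
\[
M_s=\frac{\nu(A_s)+\nu(A_{-s})}{2}-\frac12\int|e^{-U_s}-e^{-U_{-s}}|.
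\]
The first term and $G_s$ are both $e^{t_0}(1+O(s^2))$. By Fatou's lemma, $\log(G_s/M_s)\ge s\|g\|_1-o(s)$ as $s\downarrow0$. Comparing the terms of order $s^2$ in \eqref{eq:cosh} gives $D(f)\ge\|g\|_1^2/(n+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
For the lower bound take $\eps=\min\{(K-2)/6,1/4\}$. Use Theorem \ref{thm:main} when $n\ge n_0(\eps)$, and the Gaussian measure otherwise.

For the upper bounds we follow the bootstrap of \cite{BQR26}. Let $g=f-f_{\theta^*}-c$ be as in Lemma \ref{lem:L1}. By \eqref{eq:inv}, $\cE(g)=\Var(g)+D(f)$. Under \eqref{eq:sbl} this gives
\[
(1-\delta)\Var(g)\le\big(\delta+(n+1)C_0\big)D(f).
\]
Under \eqref{eq:ent}, either $\|g\|_2^2\le KD(f)$, or \eqref{eq:jensen} gives $\log(\|g\|_2^2/\|g\|_1^2)\le K+1$. In both cases $\|g\|_2^2\le e^{K+1}(n+1)D(f)$.
\end{proof}

\subsection{Stronger super-Brascamp-Lieb inequalities}

One might try to exclude our example by assuming \eqref{eq:sbl} with better constants than the Gaussian ones. Up to the small loss stated below, no potential satisfies such an assumption in high dimension.

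\begin{theorem}\label{thm:nogo}
Let $\delta\in(0,1)$ and $C_0>0$. Suppose that for infinitely many $n$ some potential on $\R^n$ satisfies \eqref{eq:sbl}. Then for $0<\eps\le1/4$ and $n\ge n_0(\eps)$, the potential $V_{n,\eps}$ satisfies \eqref{eq:sbl} with constants $(1+3\eps)\delta$ and $C_0+1$. In particular, for each $\delta'\in(\delta,1)$ and all large $n$,
\[
S_n(\delta',C_0+1)\ge(\delta'-\delta)^3n/128.
\]
\end{theorem}

By \eqref{eq:jensen}, Gaussian measures satisfy the assumption whenever $C_0\ge e^{2/\delta}$. The proof tests \eqref{eq:sbl} on functions of a random extremiser. The idea goes back to Sudakov's typical projections \cite{Sud78}, and is used for higher Cheeger inequalities in \cite{LRTV12}.

\begin{proof}
Let $V$ on $\R^n$ satisfy \eqref{eq:sbl}. This inequality is invariant under linear changes of variables, so we may assume $\int V''d\mu_V=\Id$. Put $d=n+1$, $Y=(V',1)\in\R^d$ and $\omega=Y/|Y|$. Then $\int Y\otimes Y\,d\mu_V=\Id$. Fix $F\in C^1(\R)$ with $F$ and $F'$ bounded, and write $\gamma(\psi)=\int\psi\,d\gamma_1$. For a standard Gaussian vector $\theta\in\R^d$ set
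\[
g_\theta=|Y|\,F(\inner{\theta,\omega}).
\]
Clearly $\E\|g_\theta\|_2^2=d\,\gamma(F^2)$.

The gradient of $g_\theta$ in the variable $Y$ is $F\omega+F'P\theta$, where $P$ is the projection onto $\omega^\perp$. Since $P\theta$ is independent of $\inner{\theta,\omega}$, the second moment matrix of this gradient is $\gamma(F^2)\,\omega\otimes\omega+\gamma(F'^2)P$. By the chain rule and the Gaussian Poincar\'e inequality,
\[
\E\,\cE(g_\theta)\le n\max\{\gamma(F^2),\gamma(F'^2)\}\le d\big(\gamma(F'^2)+\gamma(|F|)^2\big).
\]

Let $\psi$ be $F$ or $|F|$. For unit vectors $\omega,\tilde\omega$, the Hermite expansion of $\psi$ gives
\[
\E\,\psi(\inner{\theta,\omega})\psi(\inner{\theta,\tilde\omega})\le\gamma(\psi)^2+|\inner{\omega,\tilde\omega}|\,\gamma(F^2).
\]
If $\tilde Y$ is an independent copy of $Y$, then $|Y||\tilde Y|$ has mean at most $d$, and $\inner{Y,\tilde Y}^2$ has mean $d$. Therefore
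\[
\E\Big(\int|Y|\,\psi(\inner{\theta,\omega})\,d\mu_V\Big)^2\le d\,\gamma(\psi)^2+\sqrt d\,\gamma(F^2).
\]
Apply \eqref{eq:sbl} to $g_\theta$, average over $\theta$ and divide by $d$. This gives
\[
\Var_{\gamma_1}(F)\le\delta\,\gamma(F'^2)+(C_0+\delta)\,\gamma(|F|)^2+\frac{C_0+1}{\sqrt d}\,\gamma(F^2).
\]
Letting $n\to\infty$ and using density, $\gamma_1$ satisfies \eqref{eq:sbl} with constants $\delta$ and $C_0+1$ on $W^{1,2}(\gamma_1)$.

By Ehrhard's rearrangement inequality \cite{Ehr84}, each $u\in W^{1,2}(\gamma_k)$ has the same law as some $F\in W^{1,2}(\gamma_1)$ with $\gamma(F'^2)\le\int|u'|^2d\gamma_k$. So every $\gamma_k$ satisfies the same inequality. Theorem \ref{thm:main}(ii) and \eqref{eq:transfer} carry it over to $V_{n,\eps}$. For the last assertion take $\eps=(\delta'-\delta)/4$.
\end{proof}

\subsection{Exponential power potentials}

The factors $(1-\delta)^{-1}$ and $C_0$ in Theorem \ref{thm:order} are also necessary, as the radial potentials $|x|^p$ show.

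\begin{theorem}\label{thm:power}
There is a universal constant $C_*$ with the following properties.
\begin{itemize}
\item[(i)] If $n\ge1$ and $\min(\delta,C_0)\ge C_*(1-\delta)$, then
\[
S_n(\delta,C_0)\ge\frac{n\min(\delta,C_0)}{C_*(1-\delta)}.
\]
\item[(ii)] If $C_0\ge C_*$, then $S_1(8/9,C_0)\ge C_0/C_*$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $V=|x|^p$ with $\alpha=n/p\le1/2$. Under $\mu_V$, the variable $t=|x|^p$ has the Gamma law of parameter $\alpha$ and is independent of $\omega=x/|x|$. In Lemma \ref{lem:dil} we have $\cE(\phi)=n(p-1)$ and $D(\phi)=n-\alpha$. Hence $S(V)\ge p-1\ge p/2$.

We claim that, with $C$ universal,
\begin{equation}\label{eq:claim}
\Var(g)\le\frac8\kappa\,D(g)+\frac C\alpha\,\|g\|_1^2,
\end{equation}
where $\kappa=\alpha/2$ in general and $\kappa=1$ is allowed if $n=1$. This suffices, because \eqref{eq:sbl} can be rewritten as
\[
\Var(g)\le\frac{\delta}{1-\delta}D(g)+\frac{C_0}{1-\delta}\|g\|_1^2.
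\]
Indeed, set $C_*=2\max(16,C)$. Then take $1/\alpha=2\min(\delta,C_0)/(C_*(1-\delta))$ for (i), and $p=2C_0/C_*$ for (ii).

To prove \eqref{eq:claim}, put $\beta=1-1/p$ and let $\nabla_\omega$ be the spherical gradient. Then
\[
\cE(g)=\frac1\beta\int t\,(\partial_tg)^2\,d\mu_V+\frac1p\int\frac{|\nabla_\omega g|^2}{t}\,d\mu_V.
\]
Expand $g$ in spherical harmonics, and let $u(t)$ be a coefficient of degree $j$. Let $a_0=0$, and for $j\ge1$ let $a_j$ be the positive root of
\[
a(a+\alpha-1)=\frac\beta p\,j(j+n-2).
\]
Write $u=t^{a_j}w$. An integration by parts shows that $u$ contributes
\[
\frac1\beta\int t^{2a_j}\big(t\,w'^2+a_jw^2\big)\,d\mu_V
\]
to $\cE(g)$. The boundary term is $a_jt^{\alpha-1}e^{-t}u^2$. For $j\ge1$ it vanishes at $0$, because $u(0)=0$ and finite energy give $u^2=o(t^{1-\alpha})$. It also vanishes along a sequence tending to infinity.

Now expand $w$ in the Laguerre polynomials $L_k$ of the Gamma law of parameter $\alpha+2a_j$. For that law $\int t\,w'L_k'=k\int wL_k$. By Bessel's inequality, the resulting orthogonal decomposition $g=\sum g_{j,k}$ satisfies
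\[
\cE(g)\ge\sum_{j,k}\frac{a_j+k}{\beta}\,\|g_{j,k}\|_2^2.
\]
One checks that $a_1=\beta$. The number $y=a_2/\beta-1$ solves $(1+y)(\beta y+\alpha-1/p)=2\alpha$, so $y\ge\alpha/2$. For $n=1$ only $j=0,1$ occur. Thus $(a_j+k)/\beta\ge1+\kappa$ except for $(j,k)=(0,0),(0,1),(1,0)$, and in the last two cases it is at least $1$. Consequently
\[
\bar g:=g-\int g\,d\mu_V=v+e,\qquad v=c\,(t-\alpha)+t^\beta\inner{\theta,\omega},\qquad e\perp v,\qquad \kappa\|e\|_2^2\le D(g),
\]
for some $c\in\R$ and $\theta\in\R^n$.

The second and fourth moments of $t-\alpha$ and of $t^\beta$ are all comparable to $\alpha$. The fourth moment of $\inner{\theta,\omega}$ is at most three times the square of its second moment. The two summands of $v$ are orthogonal, so $\|v\|_4^2\le C'\alpha^{-1/2}\|v\|_2^2$ with $C'$ universal. Splitting according to whether $|v|\le M$, we get
\[
\|v\|_2^2=\int v\bar g\,d\mu_V\le2M\|g\|_1+M^{-1}\|v\|_4^2\,\|\bar g\|_2.
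\]
The choice $M=2C'\alpha^{-1/2}\|v\|_2$ gives $\|v\|_2\le4C'\alpha^{-1/2}\|g\|_1+\frac12\|\bar g\|_2$. Hence
\[
\|\bar g\|_2\le8C'\alpha^{-1/2}\|g\|_1+2\|e\|_2,
\]
and squaring gives \eqref{eq:claim}.
\end{proof}

\begin{remark}
The bound $S(|x|^p)\ge p-1$ is incompatible with \cite[Proposition~5]{BQR26}, which asserts \eqref{eq:ent} for $V=|x|^p$ on the line and on the half-line with constants independent of $p\ge2$. That proposition fails for large $p$, as one can check directly. For $g=|x|^p$, in either setting, $\|g\|_1=1/p$, $\|g\|_2^2=(p+1)/p^2$ and $\cE(g)=1/(p-1)$. So \eqref{eq:jensen} forces
\[
K\ge(1-p^{-2})\log(p+1).
\]
The proof in \cite{BQR26} takes the Taylor remainder $\int_z^xV'''(r)(x-r)^2dr$ to be nonnegative, but it is negative for $x<z$ when $V'''>0$. The estimate \eqref{eq:bqr} is unaffected.
\end{remark}

\begin{remark}
Two cases remain open. We do not know whether $S_n^{\Ent}(2)$ is bounded in $n$. We also do not know the order of $S_n(\delta,C_0)$ when $n$ and $C_0$ are both large.
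\end{remark}

\end{document}
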